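# Sampling Walk-Based Similarities Exactly Using Short Random Walks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A walk-based similarity, such as personalized PageRank (PPR) or Katz similarity, scores two vertices by the total weight of the walks joining them. Murai and Yoshida reduced every such similarity to a random walk. This gives an oracle that samples a vertex with probability almost proportional to its similarity from a queried source. The oracle is approximate, and the cost of a sample is the length of the walk, which cannot be bounded in terms of the size of the graph.

We remove both limitations. For any directed graph with $n$ vertices and $m$ edges, and any nonnegative weights for which the similarity converges, we construct an oracle of $O(m+nQ)$ space that samples *exactly* in expected time $Q$, where $Q=2^{O((\log\log n)^3)}$. We also construct an index for one-to-one similarity estimation whose query time does not depend on the spectral gap.

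**KEYWORDS.** Walk-based similarity, Katz similarity, exact sampling

## 1 INTRODUCTION

Many measures of similarity between vertices, including PPR and Katz similarity, are sums over walks. When the weights are transition probabilities, such a sum can be estimated by simulation. The *random-walk reduction* of Murai and Yoshida [17] extends this approach to all nonnegative weights. After $i$ rounds of power iteration, it gives an oracle of $O(m)$ space that samples $v$ with probability almost proportional to the similarity $\sigma(u,v)$ [17, Theorem 4.1].

Two issues remain. First, the distribution is only approximately correct, unless a linear system is solved exactly. Second, each sample requires simulating a whole walk, and walks can become arbitrarily long as the similarity approaches divergence. The running time of the estimator built on this oracle was left open in [17].

In this paper, we reduce every walk-based similarity to a *short* random walk on an acyclic graph. For inverse-polynomial error, both the length of the walk and the blow-up in size are $(\log n)^{O(\log\log n)}$, whatever the weights are. We then eliminate the error, by showing that a sampled path almost always certifies that its endpoint has nearly the right probability. The result is an exact oracle with quasi-polylogarithmic sampling time and space overhead. As an application, we obtain the query time of the bidirectional method BiPPR [16] for all walk-based similarities, with the walk length replaced by a quasi-polylogarithmic factor.

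Section 2 discusses related work, and Section 3 fixes notation. Section 4 states our results. Section 5 develops the reduction, and Section 6 gives the algorithms. Section 7 constructs the certificates.

## 2 RELATED WORK

For PPR with teleport probability $\alpha$, BiPPR estimates a value above $\delta$ within relative error $\epsilon$ in average time $O(\alpha^{-1}\epsilon^{-1}\sqrt{\bar d/\delta})$, where $\bar d=m/n$ [16]. Bertram *et al.* [5] gave tight bounds for constant $\alpha$. Cui, Wei, and Yang [9] improved the dependence on $\alpha$ on undirected graphs, and proved lower bounds that grow with $1/\alpha$ when there is no preprocessing. Storing endpoints of walks [12] avoids simulation, but supplies only a fixed number of independent samples.

A single row of the similarity matrix can be approximated in almost-linear time [1, 8], which is too slow for a query. Sparsifiers of long walks [2] have size polynomial in the inverse error, and their guarantees are spectral. Kelner and Mądry [14] and Schild [18] shortcut walks on undirected graphs in order to sample spanning trees. We know of no published oracle for general directed graphs that combines almost-linear space with subpolynomial sampling time.

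Our proof borrows several ideas.

- Replacing a walk inside a cluster by its exit point follows [14, 18].
- Covers computed from linear systems with random right-hand sides appear in [11]. Our random weights are those of priority sampling [10].
- Entropy is a standard means of controlling harmonic functions [4].
- The passage from Doeblin's condition to approximate low rank is a quantitative form of a classical argument [20].
- Thinning a measure by Carathéodory's theorem is known as recombination [15].
- Our certificates resemble hub labels [7].
- Making a sampler exact through a rarely executed exact computation is used, for example, in [13].

## 3 PRELIMINARIES

Let $G=(V,E)$ be a directed graph with $n$ vertices and at most $m$ edges, where $n\le m\le n^2$ and $n$ exceeds a sufficiently large constant. For a matrix $M$, let $\|M\|$ be its maximum absolute row sum. Inequalities between matrices are entrywise. A real number occupies one word. Arithmetic operations, comparisons, and uniform draws from $[0,1]$ take unit time.

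### 3.1 Walk-based similarity

Let $H\ge0$ be the matrix of edge weights, with spectral radius $\rho(H)<1$. Omitting a scalar coefficient, we define
$$\sigma=\sum_{i\ge0}H^i,\qquad c(u)=\sum_v\sigma(u,v),\qquad \mu(u,v)=\frac{\sigma(u,v)}{c(u)}.$$
An *$(\epsilon,\delta,p)$-estimation* of $\sigma(s,t)$ has relative error less than $\epsilon$ with probability at least $1-p$, provided that $\sigma(s,t)\ge\delta$.

A substochastic matrix $P$ with $\rho(P)<1$ defines a random walk that, when at $v$, terminates with probability $\tau(v)=1-\sum_wP(v,w)$. The matrix $F=(I-P)^{-1}$ counts expected visits, and the walk from $u$ ends at $v$ with probability $F(u,v)\tau(v)$. Let $\mathrm{hit}(u,v)$ be the probability of ever visiting $v$ from $u$. Then $F(u,v)=\mathrm{hit}(u,v)F(v,v)$ and $F(u,w)\ge \mathrm{hit}(u,v)F(v,w)$. Hence
$$F(u,w)\ge F(u,v)F(v,w)/\|F\|.\tag{1}$$

### 3.2 Tools

**Fact 3.1** ([1, Theorem 2]). *Let $H\ge0$ have order $n$, at most $m\ge n$ nonzero entries, and $\rho(H)<1$. Given $\kappa\ge\|(I-H)^{-1}\|$, a vector $b$, and $\zeta\in(0,1)$, we can find $x$ with $\|(I-H)x-b\|_\infty\le\zeta\|b\|_\infty$ in expected time $m^{1+o(1)}\log^{O(1)}(n\kappa/\zeta)$. The same holds for $H^\top$.*

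This form follows from [1] by changing norms and repeating until the residual is small. We call one application a *solve*. Such a system can also be solved exactly in $O(mn)$ time and $O(m)$ space, by conjugate gradients on the normal equations.

**Fact 3.2** (see [6]). *Fix a subspace of $\mathbb R^N$ of dimension $r$. A random $\pm1$ matrix $\Omega$ with $O(r+\log(1/p))$ rows satisfies $\|\Omega x\|_2\ge\|x\|_2$ on the whole subspace with probability at least $1-p$.*

**Fact 3.3** ([19]). *Given $f:E\to\mathbb R_{\ge0}$, we can find in $O(m\log n)$ time a circulation $0\le\gamma\le f$ such that $f-\gamma$ has acyclic support.*

## 4 PREVIOUS METHODS AND OVERVIEW OF OUR METHOD

### 4.1 Previous methods and their limitation

The reduction of [17] is a Doob transform. Its walk moves from $u$ to $v$ with probability $H(u,v)c(v)/c(u)$ and terminates with probability $1/c(u)$. The endpoint then has distribution $\mu(u,\cdot)$.

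The transform does not shorten walks. For example, consider Katz similarity on a $d$-regular graph with edge weight $(1-\alpha)/d$. A sample takes expected time $\Theta(1/\alpha)$, and $\alpha$ may be arbitrarily small. Tabulating $\mu$ avoids this cost but takes $n^2$ space.

### 4.2 Overview of our method

Fix $\eta\in[1/\log\log n,\,1]$, and put $h=\lceil\eta^{-1}\log\log n\rceil$. Let
$$T_0=\min\{mn,\ m^{1+o(1)}\log^{O(1)}(2\kappa)\},$$
where $\kappa$ is any known upper bound on $\max_u c(u)$. Our main result is the following.

**Theorem 4.1.** *There is $Q=(\log n)^{O(h^2)}$ with the following property. For every walk-based similarity, preprocessing in expected time $O(T_0)+mn^{\eta+o(1)}$ produces, with probability at least $1-1/n$, an oracle of $O(m+nQ)$ space that, given any $u\in V$, returns $v$ with probability exactly $\mu(u,v)$ in expected time $Q$. Different calls are independent.*

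*For constant $\eta$, we may alternatively have $O(m+n^{1+\eta})$ space and expected time $\log^{O(1)}n$.*

For constant $\eta$, we have $Q=2^{O((\log\log n)^3)}$. For $\eta=1/\log\log n$, we have $Q=2^{O((\log\log n)^5)}$, and preprocessing takes $m^{1+o(1)}$ time whenever $\log\kappa=n^{o(1)}$. The space and the sampling time never depend on the weights. The space is $O(m)$ once the average degree reaches $Q$. On sparser graphs it exceeds that of [17] by a factor of at most $O(Q)$.

**Theorem 4.2.** *There is $Q'=(\log n)^{O(h)}$ such that, with the same preprocessing time and success probability, we can construct an index of $O(m+nQ')$ space with the following property. Given $s,t,\epsilon,p$ and $\delta\le c(s)$, it returns an $(\epsilon,\delta,p)$-estimation of $\sigma(s,t)$. For every $s$, the query time averaged over $t$ is at most*
$$\frac{Q'}{\epsilon}\sqrt{\frac{\bar d\,c(s)\ln(2/p)}{\delta}}.$$

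Our method first makes the expected walk length polynomial. It then covers the vertices by polynomially smaller sets and divides the walk into *stages*, each of which runs until it leaves one set. After polylogarithmically many stages, the transition matrix has low rank up to a tiny error. This allows us to replace the middle of a long walk by one jump between two *hubs*. The few remaining stages are handled recursively. We never store a table from all vertices to all hubs. For this reason the sets can shrink polynomially, and the recursion has only $O(h)$ levels.

## 5 REDUCTION TO SHORT RANDOM WALK

This section proves the following reduction.

**Theorem 5.1.** *For every walk-based similarity and $\xi\in(0,1/2)$, there is a random walk on an acyclic graph, with an input node and an output node for each vertex, such that:*

- *the graph has $m(\log(n/\xi))^{O(h)}$ edges, and its paths have length $(\log(n/\xi))^{O(h)}$;*
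- *the output reached from input $u$ is within total variation distance $\xi$ of $\mu(u,\cdot)$.*

### 5.1 Bounding the walk length

**Lemma 5.2.** *There is a random walk $P$ on $G$ with $\|F\|\le T=(n/\xi)^{O(1)}$ and*
$$|F(u,v)\tau(v)-\mu(u,v)|\le\xi\mu(u,v)\qquad(u,v\in V).$$
*For $\xi=n^{-O(1)}$, we can compute $P$, together with $\hat c\in(1\pm\xi)c$, in expected time $O(T_0+m\log n)$.*

*Proof.* Let $\xi_0=\xi/10$. Compute $\hat c$ such that $r=(I-H)\hat c$ has entries in $1\pm\xi_0$. Then $\hat c=\sigma r\in(1\pm\xi_0)c$. Following [17], set $P_0(u,v)=H(u,v)\hat c(v)/\hat c(u)$, so that $\tau_0=r/\hat c$ and $\|F_0\|\le2\kappa$. The endpoint probabilities are
$$M_0(u,v)=\sigma(u,v)r(v)/\hat c(u)\in(1\pm3\xi_0)\mu(u,v).$$

Next compute $g$ such that $b^\top=g^\top(I-P_0)$ has entries in $[1/2,2]$. Thus $g$ counts visits when mass $b(v)$ starts at each $v$. Put $f(uv)=g(u)P_0(u,v)$ and $a(v)=g(v)\tau_0(v)$. Then $f$ is a flow with supplies $b$ and demands $a$, of total value at most $2n$.

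Let $\Theta=128mn^5/\xi_0$. Apply Fact 3.3 to $(f-\Theta)_+$, obtaining $\gamma$, and define
$$f'=f-\gamma,\qquad g'(u)=a(u)+\sum_vf'(uv),\qquad P(u,v)=f'(uv)/g'(u).$$
Note that $f'\ge\Theta$ on the support of $\gamma$.

*Length.* The edges with $f'>\Theta$ form an acyclic graph. Given such an edge, consider the set of vertices that reach its tail in this graph. The edge leaves the set, and every edge entering the set carries at most $\Theta$. Hence $f'\le m\Theta+2n$ everywhere. Since $g'^\top=b^\top F$, we obtain $\|F\|\le2\sum_ug'(u)=(n/\xi)^{O(1)}$.

*Accuracy.* Let $M$ be the endpoint matrix of $P$. Put $\mathcal L_0=\mathrm{diag}(g)(I-P_0)$ and $\mathcal L=\mathrm{diag}(g')(I-P)$. Then $M_0=\mathcal L_0^{-1}\mathrm{diag}(a)$ and $M=\mathcal L^{-1}\mathrm{diag}(a)$, so $M-M_0=\mathcal L_0^{-1}(\mathcal L_0-\mathcal L)M$. Fix $u,v$, and write $x(p)=F_0(u,p)/g(p)$ and $y(p)=M(p,v)$. We get
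$$(M-M_0)(u,v)=\sum_{pq\in E}\gamma(pq)\,x(p)\,(y(p)-y(q)).\tag{2}$$

A walk has at most one traversal of $pq$ after which it never visits $p$. Therefore $f'(pq)(1-\mathrm{hit}(q,p))\le2n$, which gives
$$y(q)\ge(1-2n/f'(pq))\,y(p).$$
Apply the same argument to the reversal of $P_0$, which moves from $q$ to $p$ with probability $f(pq)/g(q)$ and has starting mass $a$. From $p$, this walk ends at $u$ with probability $x(p)b(u)$. Hence $x(p)\ge(1-2n/f(pq))\,x(q)$.

Decompose $\gamma$ into at most $m$ simple cycles. Consider one of weight $\gamma_0$, and fix a vertex $p_0$ on it. Its edges have $f\ge\max\{\gamma_0,\Theta\}$ and $f'\ge\Theta$. Multiplying the above inequalities around the cycle shows, for $p,q$ on it, that
$$|x(p)-x(p_0)|\le4n^2x(p_0)/\gamma_0,\qquad |y(p)-y(q)|\le8n^2y(p_0)/\Theta.$$
The differences of $y$ sum to zero around the cycle. We may thus replace $x(p)$ by $x(p)-x(p_0)$ in its contribution to (2), which is then at most $32n^5x(p_0)y(p_0)/\Theta$ in absolute value.

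The matrices $M$ and $M_0$ have the same support. Let $\Psi$ be the largest ratio $M/M_0$ on it. Since $g(p_0)\ge F_0(p_0,p_0)/2$, we have $x(p_0)\le2\,\mathrm{hit}_0(u,p_0)$. It follows that $x(p_0)y(p_0)\le2\Psi M_0(u,v)$. Summing over the cycles gives $|M-M_0|\le(\xi_0\Psi/2)M_0$. This forces $\Psi\le2$, so $M\in(1\pm\xi_0)M_0$. □

From now on, $P$ and $T$ are as in Lemma 5.2, and $\ell=\lceil\log_2(nT)\rceil$. "With high probability" means with failure probability at most $(nT)^{O(1)}e^{-\ell^2}$.

### 5.2 Dividing the walk into stages

Fix $S\subseteq V$ with $|S|=N$. Let $P_S$ be the principal submatrix on $S$, and let $F_S=(I-P_S)^{-1}$. The corresponding walk *dies* when it terminates or leaves $S$.

Let $\mathcal C$ be a family of subsets of $S$, with each vertex $a$ lying in $n_a\ge1$ members. A *stage* from $a$ picks one of these members $C$ uniformly, and runs until the walk leaves $C$ or dies. Writing $D_C=\mathrm{diag}(1_C(a)/n_a)$, the transition matrix and the expected visits of a stage are
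$$X=\sum_CD_CF_CP_{C,S\setminus C},\qquad \Gamma=\sum_CD_CF_C.\tag{3}$$
Put $W=\sum_{i\ge0}X^i$. Then $F_S=W\Gamma$. Also $W\le F_S$, because stages start at distinct times.

**Lemma 5.3.** *Let $16\le B\le N$. Using $B\ell^{O(1)}$ solves, we can find with high probability a family $\mathcal C$ such that:*

1. *every member has size at most $16N/B$, and $1\le n_a\le\Lambda=\ell^{O(1)}$ for all $a$;*
2. *for some $k_0=\ell^{O(1)}$, we have $X^{k_0}=D+D'$ with $D,D'\ge0$, $\|D'\|\le1/8$, and $D(u,v)\le\pi(v)$ for a vector $\pi$ of total mass $B\ell^{O(1)}$.*

*Proof.* Let $J$ be the least positive integer with $2^J\ge16(J+1)T$, and let $\theta=1/(16(J+1))$. A *clock of level $j$* rings independently with probability $2^{-j}$ before each move. The probability that its first ring finds the walk from $a$ at $z$ is $R_j(a,z)$, where
$$R_j=2^{-j}\sum_{i\ge0}(1-2^{-j})^iP_S^i.$$
We have $R_0=I$, $R_j\ge R_{j-1}/2$, $\|R_j\|\le1$, and $\|R_J\|\le\theta$.

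*Construction.* Compute $\nu$ with $\nu^*\le\nu\le2\nu^*$, where
$$\nu^*(z)=\frac BN\sum_{j=0}^J\sum_uR_j(u,z).$$
Then $\nu(z)\ge1/N$ and $\sum_z\nu(z)\le2B(J+1)$. Let $s=16\ell^2/\theta$. Draw independent uniform $U_z\in[0,1]$, and set
$$\varphi(z)=\min\{4/\nu(z),\ s/U_z\}.$$
Integration gives $\mathrm E\,\varphi(z)\le s':=s(1+\ln4N)$.

Give $z$ the weight $\nu(z)\varphi(z)\le4$. Partition $S$ greedily into groups of weight at most 8, all but one of weight more than 4. By the Chernoff bound, there are $O(BJs')$ groups with high probability.

For each group $Y$ and each $1\le j\le J$, let $f=R_j(\varphi1_Y)$. With one solve, find a set $C$ such that
$$\{f\ge1\}\subseteq C\subseteq\{f\ge1/2\}.$$
The family $\mathcal C$ consists of these sets and all singletons.

We have $|C|\le2\sum_vf(v)\le16N/B$. The number of level-$j$ sets containing $v$ is at most $2\sum_z\min\{1,R_j(v,z)\varphi(z)\}$. This sum has independent terms in $[0,1]$ and mean at most $s'$. The Chernoff bound gives property 1 with $\Lambda=O(Js')$.

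*Sets that are left late.* Let $Z_j(a)=\{z:R_j(a,z)>\nu(z)\}$. Let $j(a)\le J$ be the least $j$ for which $Z_j(a)$ has $R_j(a,\cdot)$-mass at most $\theta$.

Fix $a$ and $1\le j\le j(a)$. Write $p=R_j(a,\cdot)$ and $Z=Z_{j-1}(a)$. Then $p(Z)>\theta/2$, and $p(z)>\nu(z)/2$ on $Z$. For the walk from $a$, let $t_z$ be the exit time from $\{v:R_j(v,z)\ge p(z)/2\}$, and let $t_C$ be the exit time from $C$. Death counts as an exit. We claim that, with high probability, some member $C\ni a$ satisfies
$$\sum_{y\in Z}p(y)\Pr[t_y\le t_C]\ge\theta/8.\tag{4}$$

Let $g(z)=\sum_{y\in Z}p(y)\Pr[t_y\le t_z]\le p(Z)$. By symmetry, $\sum_{z\in Z}p(z)g(z)\ge p(Z)^2/2$. Thus the vertices $z\in Z$ with $g(z)\ge p(Z)/4$ have $p$-mass at least $p(Z)/4>\theta/8$. Except with probability $e^{-s\theta/16}=e^{-\ell^2}$, one of them has $U_z\le sp(z)/2$, and hence $\varphi(z)\ge2/p(z)$. The level-$j$ set $C$ of its group then contains $\{v:R_j(v,z)\ge p(z)/2\}$. So $t_C\ge t_z$, proving (4). We fix a family for which (4) holds for all $a$ and $j$.

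*Progress in one stage.* Run a level-$j$ clock from $a$, where $1\le j\le j(a)$. Let $M_i(y)$ be the conditional probability that its first ring occurs at $y$, given the walk up to time $i$ and the clock before time $i$. This is a martingale with $M_0=p$. Until the clock rings, $M_i$ is the row of $R_j$ at the current vertex, or zero after death. The potential
$$\Phi(M)=\sum_yM(y)\ln(e/M(y))$$
lies in $[0,1+\ln N]$.

Put $\psi_y(x)=x\ln(x/p(y))-x+p(y)$ when $p(y)>0$. This function is nonnegative and convex, and it is at least $0.15p(y)$ for $x\le p(y)/2$. The expected decrease of $\Phi$ in a stage using $C$ equals $\sum_y\mathrm E\,\psi_y(M_{t_C}(y))\ge0$. Let $\varrho$ be the probability of a ring during that stage. For $y\in Z$, optional stopping at $\min\{t_y,t_C\}$ gives
$$\mathrm E\,\psi_y(M_{t_C}(y))\ge0.15\,p(y)\,(\Pr[t_y\le t_C]-\varrho).$$
The set in (4) is picked with probability at least $1/\Lambda$. Therefore, in one stage,
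$$\mathrm E[\text{decrease of }\Phi]+\Pr[\text{ring}]\ge\theta/(60\Lambda).\tag{5}$$

*Phases.* For the analysis only, group the stages into phases. A phase starting at $a$ starts a fresh clock of level $j=j(a)$. If a stage ends at a vertex $b$ with $j(b)<j$, we discard the clock and start a new phase. No further phase or stage is counted after a ring or death.

There are at most $J+1$ phases. A phase of level 0 has one stage. By (5), any other phase has at most $60\Lambda(2+\ln N)/\theta$ stages in expectation. By Markov's inequality, for some $k_0=\ell^{O(1)}$, the probability of surviving $k_0$ stages without a ring is at most $1/16$.

Call a ring *heavy* if it occurs in $Z_{j(a)}(a)$, where $a$ is the start of its phase, and *light* otherwise. A heavy ring has probability at most $(J+1)\theta=1/16$. A light ring at a given $z$ has probability at most $(J+1)\nu(z)$.

Let $D(u,v)$ be the probability, starting from $u$, that a light ring occurs in the first $k_0$ stages and that stage $k_0$ ends at $v$. Then $D'=X^{k_0}-D$ is nonnegative and has norm at most $1/8$. After the ring, the process depends only on the current vertex $z$, set $C$, and stage number $i$. Hence $D(u,v)$ is at most
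$$\pi(v):=(J+1)\sum_z\nu(z)\sum_{C\ni z}\sum_{i\le k_0}\Pr[\text{stage }k_0\text{ ends at }v\mid z,C,i].$$
The total mass of $\pi$ is at most $2B(J+1)^2\Lambda k_0$. □

We can apply $X$, $W$, or their transposes to a vector with one solve. For $X$, use the block-diagonal matrix with blocks $P_C$. For $W$, use the walk on states $a\in S$ and $(C,v)$ that simulates the stages. Its expected lifetime is at most $2T$, and $W$ is the $S\times S$ block of its matrix of expected visits. Both matrices are at most $O(\Lambda)$ times larger than $P_S$.

### 5.3 Hubs

**Lemma 5.4.** *Let $L\ge\ell$. There is $k=L\ell^{O(1)}$ such that, for $A=X^k$, we can find with high probability a diagonal matrix $\Delta\ge0$ of trace $N$, with $B^8L^{O(1)}$ nonzero entries, satisfying*
$$\|A\Delta A-A^2\|\le2^{-L}.$$
*This takes $(BL)^{O(1)}$ solves of accuracy $2^{-O(L)}$ and $N(BL)^{O(1)}$ further time.*

We call the vertices in the support of $\Delta$ *hubs*.

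*Proof.* We first show that $A$ is close to a matrix of low rank. Let $Y=X^{k_0}$ and $\Pi=\sum_v\pi(v)$. Since $Y^2-D^2=DD'+D'Y$, we have $\|Y^2-D^2\|\le1/4$.

Draw $w$ from $\pi/\Pi$. The rank-one matrix with entries $\Pi D(u,w)D(w,v)/\pi(w)$ has mean $D^2$, and its $(u,v)$ entry lies in $[0,\Pi\pi(v)]$. By Hoeffding's inequality, some average of $r=\lceil8\Pi^4\ln(4N^2)\rceil$ such matrices is within $\pi(v)/(4\Pi)$ of $D^2$ in every entry $(u,v)$. Thus $Y^2=Y_0+Y_1$ with $\operatorname{rank}Y_0\le r$ and $\|Y_1\|\le1/2$.

Let $L'$ be a sufficiently large constant multiple of $L$, and put $k=2L'k_0$. The matrix
$$A_0=Y^{2L'}-Y_1^{L'}=\sum_{i<L'}Y^{2i}\,Y_0\,Y_1^{L'-1-i}$$
has rank at most $L'r$, and $\|A-A_0\|\le2^{-L'}$.

Apply Fact 3.2 to the span of the rows and columns of $A_0$. This gives $\Omega$ with $s=O(\min\{N,L'r\}+\ell^2)\le B^4L^{O(1)}$ rows. Compute $U\approx\Omega A$ and $U'\approx A\Omega^\top$ with entrywise error $2^{-L'}$.

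Consider the $N$ vectors $(1,Ue_we_w^\top U')\in\mathbb R^{1+s^2}$. By Carathéodory's theorem for cones, their sum is a nonnegative combination of at most $s^2+1$ of them. We find it in $Ns^{O(1)}$ time by inserting the vectors one at a time and eliminating linear dependencies. The coefficients form $\Delta$, with trace $N$ and $U(\Delta-I)U'=0$. Therefore
$$\|A_0(\Delta-I)A_0\|_2\le\|\Omega A_0(\Delta-I)A_0\Omega^\top\|_2\le(Ns)^{O(1)}2^{-L'}.$$
Replacing $A_0$ by $A$ and changing norms preserves a bound of this form. Since $Ns=2^{O(\ell)}$, the claim follows. □

Compute a nonnegative approximation of the hub-by-hub submatrix of $AWA$, with entrywise error $2^{-L}/N^3$. Multiply it by $\Delta$ on both sides, and call the result $K$. Then $K$ has $B^{16}L^{O(1)}$ nonzero entries and $\|K\|\le2N^2T$. Since $W=\sum_{i<4k}X^i+A^2WA^2$, Lemma 5.4 gives
$$\Big\|W-\sum_{i<4k}X^i-X^kKX^k\Big\|\le4T2^{-L}.\tag{6}$$

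### 5.4 The recursive network

A *network* on $S$ is an acyclic graph with nonnegative weights whose nodes are copies of vertices, with one input and one output for each vertex of $S$. It represents the matrix whose $(u,v)$ entry is the total weight of the paths from input $u$ to output $v$. Parallel and series connection, using edges of weight one, represent sums and products.

Fix $L\ge2\ell^2$ and a sufficiently large constant $C_0\ge16$. We define a network $\tilde F_S$ recursively, starting from $S=V$.

If $|S|\le N_0:=2^{10C_0/\eta}$, we compute $F_S$ exactly and use one edge for each entry. We call such an $S$ a *leaf*.

Otherwise, we apply Lemmas 5.3 and 5.4 with $B=|S|^{\eta/C_0}$, and construct $\tilde F_C$ for all $C\in\mathcal C$. Substituting these networks into (3) gives $\tilde X$ and $\tilde\Gamma$. We set
$$\tilde W=\sum_{i<4k}\tilde X^i+\tilde X^kK\tilde X^k,\qquad
\tilde F_S=\sum_{i<2k_2}\tilde X^i\tilde\Gamma+\tilde X^{k_2}\,\tilde W\,\tilde X^{k_2}\,\tilde\Gamma.\tag{7}$$
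Every occurrence of a factor is a separate copy. The integer $k_2=\ell^{O(1)}$ is chosen in Section 7 and does not depend on $L$. The edges arising from the factors $P_{C,S\setminus C}$ are called *graph edges*, and all others are *stored edges*.

**Lemma 5.5.** *The construction takes expected time $mn^{\eta+o(1)}L^{O(h)}$, and the following hold with probability at least $1-1/n$.*

1. *Each vertex has $L^{O(h)}$ copies, paths have length $L^{O(h)}$, and there are $nL^{O(h)}$ stored edges.*
2. *Every $\tilde X,\tilde\Gamma,\tilde W,\tilde F_S$ in the recursion is within $2^{-L/2}$ in norm of the matrix it approximates.*

*Proof.* A child of $S$ has size at most $16|S|/B\le|S|^{1-\eta/(2C_0)}$, so there are $O(h)$ levels. A vertex belongs to $\Lambda^{O(h)}$ sets of the recursion. As $h=O(\log^2\ell)$, a union bound gives the success probability. We abort if a size bound fails.

Each set is processed once, using $(BL)^{O(1)}\le n^\eta L^{O(1)}$ solves. This gives the running time. Formula (7) uses $L^{O(1)}$ copies of each child. Moreover, $K$ has at most $|S|L^{O(1)}$ nonzero entries, and $N_0\le L^{O(h)}$. Property 1 follows by induction.

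Suppose that the children have error at most $\zeta\le1/(4k+2k_2)$. By (3), so do $\tilde X$ and $\tilde\Gamma$. Since $\|X\|\le1$, each power $\tilde X^i$ in (7) has error at most $3i\zeta$. We also have
$$F_S=\sum_{i<2k_2}X^i\Gamma+X^{k_2}WX^{k_2}\Gamma.$$
Together with (6), this bounds the errors of $\tilde W$ and $\tilde F_S$ by $(nTL)^{O(1)}(\zeta+2^{-L})$. By induction, all errors are at most $(nTL)^{O(h)}2^{-L}\le2^{-L/2}$. This also justifies the assumption on $\zeta$ at each level. □

*Proof of Theorem 5.1.* Give output $v$ of $\tilde F_V$ the termination weight $\tau(v)$, and apply the reduction of [17] to the network. Explicitly, let $\tilde c(x)$ be the total weight of the paths from node $x$ to the outputs, including termination weights. Delete the nodes with $\tilde c(x)=0$. An edge $xy$ of weight $\omega$ is taken with probability $\omega\tilde c(y)/\tilde c(x)$.

These probabilities telescope, so a path is drawn with probability proportional to its weight. The output distribution is
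$$q(u,v)=\tilde F_V(u,v)\tau(v)/\tilde c(u),\qquad |\tilde c(u)-1|\le2^{-L/2}.\tag{8}$$
It remains to use Lemma 5.2 with $\xi/2$, enlarge $T$ to at least $1/\xi$ if necessary, and use Lemma 5.5 with $L=2\ell^2$. □

## 6 ALGORITHMS

In this section and the next, $\xi$ is an inverse polynomial in $n$, so $\ell=O(\log n)$.

### 6.1 Random neighbor oracle

The graph edges need not be stored. Let $Q_1=L^{O(h)}$ bound the number of copies of a vertex. We keep $H$ and $P$ once. We also keep the nodes with their values $\tilde c$ and their places in (7), and the stored edges with cumulative transition probabilities.

The graph edges leaving a copy of $v$ correspond to the edges from $v$ into one set $S\setminus C$. Their heads can be found by binary search in the sorted list of outputs of the relevant copy of $\tilde X$. We split the adjacency list of $v$ into blocks of $Q_1$ edges. Each copy of $v$ stores only one cumulative probability per block. To take a step, we select a block by binary search and then scan it.

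If $d^+(v)$ is the out-degree of $v$, the block tables occupy at most $\sum_vQ_1(d^+(v)/Q_1+1)\le m+nQ_1$ words. Thus the total space is $O(m)+nL^{O(h)}$, and a whole path is sampled in time $L^{O(h)}$. Similarly, the graph edges entering a copy of $v$ can be listed in $\ell^{O(1)}$ time per in-neighbor of $v$ in $G$.

### 6.2 Exact sampling

Additive accuracy does not suffice for exactness, because the network may output a vertex whose true probability is far below the error. We need to recognize that this has not happened. The following proposition is proved in Section 7.

**Proposition 6.1.** *There is $L_0=\ell^{O(h)}$, independent of $L$, with the following property. Within the time bound of Lemma 5.5, and with failure probability at most $1/n$, we can construct a test of size $n\ell^{O(h)}$ that* certifies *some input-output paths of $\tilde F_V$, such that:*

1. *testing a path takes time $L^{O(h)}$;*
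2. *if a path from $u$ to $v$ is certified, then $F(u,v)\ge2^{-L_0}$;*
3. *the uncertified paths from any input have total weight at most $2^{-\ell^2/2}$.*

We take $\xi=n^{-4}$ in Lemma 5.2, and $L=2L_0+2\ell^2$.

**Algorithm 1** (exact sampling from $u$)

1. Sample a path from input $u$, and let $v$ be its output. Draw a uniform $U\in[0,1]$.
2. If the path is certified and $U\le1-2\xi$, return $v$.
3. Compute the rows $\mu(u,\cdot)$ and $q(u,\cdot)$ exactly.
4. If $U\le\mu(u,v)/q(u,v)$, return $v$. Otherwise, return a vertex drawn proportionally to $(\mu(u,\cdot)-q(u,\cdot))_+$.

*Proof of Theorem 4.1.* For a certified path, Lemma 5.5 and Proposition 6.1 give
$$\tilde F_V(u,v)\le F(u,v)+2^{-L_0-\ell^2}\le(1+2^{-\ell^2})F(u,v).$$
With (8) and Lemma 5.2, this implies $\mu(u,v)/q(u,v)\ge1-2\xi$. So Step 2 returns $v$ only when Step 4 would also return it. The probability of returning any given $v$ is therefore
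$$\min\{q(u,v),\mu(u,v)\}+(\mu(u,v)-q(u,v))_+=\mu(u,v).$$
Calls use fresh randomness and do not modify the oracle, so they are independent.

Steps 1 and 2 take time $L^{O(h)}=(\log n)^{O(h^2)}$. Step 3 is reached with probability $O(n^{-4})$. It takes $O(mn)+mL^{O(h)}$ time, by conjugate gradients and one pass over the network, and it stays within the space bound. Its expected cost is thus $O(1)$. The union bounds behind Lemma 5.5 and Proposition 6.1 in fact give failure probability $n^{-\omega(1)}$, so the total is below $1/n$.

For the last assertion, take $N_0=n^{\eta/2}$ instead. The recursion then has $O(\eta^{-1}\log(2/\eta))=O(1)$ levels, so all factors $L^{O(h)}$ become polylogarithmic. A leaf needs $N_0$ stored edges and $O(N_0^2)$ preprocessing time per vertex, and it is crossed by one binary search. The rest of the proof is unchanged. □

### 6.3 Similarity estimation

We run the backward push of [3] and the estimator of [16] on the network.

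*Proof of Theorem 4.2.* Take $\xi=n^{-6}$ and $L=2\ell^2$. Then $|\hat c(s)q(s,t)-\sigma(s,t)|\le4\xi c(s)$. Put $\delta'=\delta/\hat c(s)$ and $\chi=\ln(2/p)/(\epsilon^2\delta')$.

If $\epsilon\delta'<32\xi$, we compute $\sigma(s,t)$ exactly in time $O(n^3)=O(\sqrt\chi)$. Otherwise, the above error is at most $\epsilon\delta/4$. It then suffices to estimate $q(s,t)$ within relative error $\epsilon/2$, assuming $q(s,t)\ge\delta'/2$.

Let $q(x,t)$ be the probability of reaching output $t$ from node $x$. Start with residue $r=1$ at output $t$ and $r=0$ elsewhere. Let $r_{\max}=\min\{1,\sqrt{\bar d/\chi}\}$. While a non-input node $y$ has $r(y)>r_{\max}$, we *push* it: for each edge $xy$, add $r(y)$ times its transition probability to $r(x)$, and then set $r(y)=0$. A walk visits each node at most once. Hence every push preserves, for all $x$, the identity
$$q(x,t)=(\text{total pushed from }x)+\mathrm E\sum_{y\text{ on the walk from }x}r(y).$$
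In particular, $x$ is pushed at most $q(x,t)/r_{\max}$ times. Since $\sum_tq(x,t)=1$, the pushes cost $\bar d\,\ell^{O(h)}/r_{\max}$ on average over $t$. They cost nothing if $r_{\max}=1$.

Let $Q_2=\ell^{O(h)}$ bound the path length. We average the sum of residues over $\lceil24Q_2r_{\max}\chi\rceil$ walks from input $s$. By the identity, this estimates $q(s,t)$ without bias. Apart from the fixed term $r(s)$, each sum lies in $[0,Q_2r_{\max}]$. By the Chernoff bound, the relative error exceeds $\epsilon/2$ with probability at most $p$. The pushes and the walks each cost $\ell^{O(h)}\sqrt{\bar d\chi}$ on average. □

## 7 ERROR ANALYSIS

We now prove Proposition 6.1. The weight of a sampled path is too weak a certificate, because increasing $L$ lengthens the path. We need a certificate whose length does not depend on $L$.

Put $\delta_0=2^{-\ell^2}$ and $d=2\ell^2$. For each non-leaf set $S$, apply Lemma 5.4 a second time, with $2\ell^2$ in place of $L$. In this section, $A=X^{k_1}$, $\Delta$, and the hubs refer to this application. Thus $\|A\Delta A-A^2\|\le\delta_0^2$. We set $k_2=2k_1d$ in (7).

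A *skeleton* is a sequence $x_0,\dots,x_d,y_d,\dots,y_0$ of vertices of $S$. Its weight is
$$\prod_{i=1}^dA^2(x_{i-1},x_i)\cdot W(x_d,y_d)\cdot\prod_{i=1}^dA^2(y_i,y_{i-1}).\tag{9}$$
A path through the last term of $\tilde F_S$ determines a skeleton, by recording its position every $2k_1$ stages on either side of $\tilde W$.

**Lemma 7.1.** *Using $(B\ell)^{O(1)}$ solves, we can construct a relation $\leadsto$ on $S$, stored in $N\ell^{O(1)}$ words and decidable in time $\ell^{O(1)}$, such that with high probability:*

1. *$x\leadsto y$ implies $F_S(x,y)\ge\delta_0^7$;*
2. *for every $x_0$, the skeletons with no pair $x_i\leadsto y_j$ have total weight at most $(nT)^{O(1)}\delta_0$.*

We derive this from a one-sided statement.

**Lemma 7.2.** *Let $A,W\ge0$ be $N\times N$ matrices, and let $\Delta\ge0$ be diagonal with trace $N$. Suppose that*
$$\|A\|\le1,\quad A\le W,\quad AW\le W,\quad \|W\|\le T',\quad \|A\Delta A-A^2\|\le\zeta\le1.$$
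*Give each $x$ a list of $5\ell^2$ independent hubs drawn proportionally to*
$$\omega_x(w)=A(x,w)\Delta(w,w)(A\mathbf 1)(w),$$
*or an empty list if $\omega_x=0$. Fix $\delta>0$. Call $x$* bad for $y$ *if no $w$ in its list has both $W(x,w)\ge\delta$ and $W(w,y)\ge\delta$. With high probability, for all $x_0$ and $y$,*
$$\sum\ \prod_{i=1}^dA^2(x_{i-1},x_i)\cdot W(x_d,y)\le T'(2^{-d}+2N\delta+2\zeta),$$
*where the sum is over the sequences in which $x_0,\dots,x_{d-1}$ are bad for $y$.*

*Proof.* Say that $w$ *links* $x$ to $y$ if $W(x,w)\ge\delta$ and $W(w,y)\ge\delta$. The total mass of $\omega_x$ is at most 2. If the linking hubs have mass more than $1/2$, each draw finds one with probability at least $1/5$. This remains true if $\omega_x$ is known only up to additive error $\delta_0$ per entry. So, with high probability, the linking hubs have mass at most $1/2$ whenever $x$ is bad for $y$.

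Let $f_0=We_y$. Let $f_{i+1}$ equal $A^2f_i$ on the vertices bad for $y$, and zero elsewhere. The sum in question is $f_d(x_0)$. By induction, $f_i\le We_y$ and $Af_i\le We_y$.

For a bad $x$, the linking hubs contribute at most $\|f_i\|_\infty/2$ to $(A\Delta Af_i)(x)$. Any other hub $w$ contributes at most $\Delta(w,w)W(x,w)W(w,y)\le\Delta(w,w)\delta T'$. Therefore
$$\|f_{i+1}\|_\infty\le\|f_i\|_\infty/2+N\delta T'+\zeta T',$$
and the claim follows. □

*Proof of Lemma 7.1.* Apply Lemma 7.2 to $A,W,\Delta$ with $\delta=\delta_0^2$. We call the resulting lists *out-lists*.

Next, let $g^\top=\mathbf 1^\top W$. Then $1\le g\le NT$ and $g^\top X\le g^\top$. Define the reversal of a matrix $M$ by $M^*(a,b)=g(b)M(b,a)/g(a)$. Since $A$ and $W$ commute, the matrices $A^*,W^*,\Delta$ satisfy the hypotheses of Lemma 7.2, with $T'=N^2T^2$ and $\zeta=N^2T\delta_0^2$. Apply the lemma to them with $\delta=\delta_0$. We call these lists *in-lists*.

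All required quantities can be computed to additive error $\delta_0^3$ with $\ell^{O(1)}$ solves per hub. We store the computed values of $W$ between pairs of hubs, from each vertex to its out-list, and to each vertex from its in-list. This takes $(B^{16}+N)\ell^{O(1)}=N\ell^{O(1)}$ words.

Define $x\leadsto y$ if there are $w$ in the out-list of $x$ and $w'$ in the in-list of $y$ such that the stored values of $W(x,w)$, $W(w,w')$, and $W(w',y)$ are all at least $\delta_0^2/2$. Property 1 follows from $W\le F_S$ and (1).

For property 2, consider a skeleton with no related pair. There are two cases.

*Case 1: $y_0,\dots,y_{d-1}$ are all bad for $x_d$ in the reversed application.* The last two factors of (9) equal
$$\frac{g(y_0)}{g(x_d)}\prod_{i=1}^d(A^*)^2(y_{i-1},y_i)\cdot W^*(y_d,x_d).$$
By Lemma 7.2, these sum to at most $(nT)^{O(1)}\delta_0$ for each $x_d$. The first factor of (9) sums to at most one.

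*Case 2: otherwise.* Some hub $w'$ in the in-list of some $y_j$ has both $W(x_d,w')$ and $W(w',y_j)$ at least $\delta_0/(NT)\ge\delta_0^2$. As no pair is related, $x_0,\dots,x_{d-1}$ are all bad for $w'$ in the forward application. For each $w'$, Lemma 7.2 bounds the sum of the first factor of (9) over such sequences by
$$(nT)^{O(1)}\delta_0^2\cdot NT/\delta_0.$$
The remaining factors sum to at most $T$. Summing over $w'$ completes the proof. □

*Proof of Proposition 6.1.* We define certification recursively. A path in a leaf is one edge, and it is certified if its weight is at least $\delta_0$.

For a path in a non-leaf network $\tilde F_S$, call a copy of $\tilde X$ or $\tilde\Gamma$ *outer* if it is not inside $\tilde W$. The path crosses at most $2k_2+1$ outer copies. It is certified if both of the following hold.

- (a) In every outer copy, the subpath in the child network is certified, and the graph edge that follows it, if any, has weight at least $\delta_0$.
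- (b) If the path crosses $\tilde W$, its skeleton has a pair $x_i\leadsto y_j$.

The bounds on time, space, and failure probability follow from Lemmas 5.5 and 7.1.

*Soundness.* Suppose that certification in the children guarantees $F_C\ge\beta$ between the endpoints, where $\beta\le\delta_0^7$. Consider a certified path from $u$ to $v$. If it crosses $\tilde W$, replace its part from $x_i$ to $y_j$ by the pair $x_i\leadsto y_j$. We obtain a chain of $O(k_2)$ pairs from $u$ to $v$. Each pair has $F_S$-value at least $\beta$, because $F_C\le F_S$ and $P_S\le F_S$. By (1),
$$F_S(u,v)\ge(\beta/T)^{O(k_2)}.$$
Thus $\log(1/\beta)$ starts at $7\ell^2$ and grows by a factor $\ell^{O(1)}$ per level. This gives $L_0=\ell^{O(h)}$, independently of $L$.

*Completeness.* Suppose that, in each child, the uncertified paths from any input have weight at most $\zeta$. For a leaf, $\zeta=n\delta_0$ suffices.

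Within one outer copy, the paths violating (a) have weight at most $\zeta+2nT\delta_0$ from any input. The parts of the network before and after that copy have norm $O(T^2)$. There are $\ell^{O(1)}$ outer copies. So the violations of (a) have total weight at most $(nT)^{O(1)}(\zeta+\delta_0)$.

In the network, skeletons have the weights (9) with $X,W$ replaced by $\tilde X,\tilde W$. Replacing one factor at a time and using Lemma 5.5, the total weight of any set of skeletons from $x_0$ changes by at most $O(k_2T)2^{-L/2}\le O(k_2T)\delta_0$. By Lemma 7.1 and $\|\tilde\Gamma\|\le2T$, the violations of (b) have weight at most $(nT)^{O(1)}\delta_0$.

After $O(h)$ levels, the uncertified weight is at most $(nT)^{O(h)}\delta_0\le2^{-\ell^2/2}$. □

## 8 CONCLUSION

We showed that every walk-based similarity can be sampled exactly in quasi-polylogarithmic expected time, with quasi-polylogarithmic space overhead and no dependence on the weights. The same reduction gives an index for one-to-one estimation whose query time is independent of the spectral gap.

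Our bounds count real arithmetic operations and hide large constants, and we make no claim about practical performance. It remains open whether exact sampling is possible in polylogarithmic time with $O(m)$ space on all graphs.
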